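\documentclass{elsarticle}

\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\numberwithin{equation}{section}
\numberwithin{table}{section}

\newcommand{\REAL}{\mathbb{R}}
\newcommand{\TOR}{\mathbb{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\begin{frontmatter}

\title{Numerical Rank of the Nonlocal Schur Complement Between Separated Interfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Substructuring a nonlocal problem with horizon $\delta$ produces a Schur complement on interfaces of thickness $\delta$. We ask how many degrees of freedom carry the coupling between two interfaces at distance $H=N\delta$. For scalar problems in dimension $d\ge2$, let $\sigma_n$ be the singular values of the coupling block, scaled by the diagonal blocks. If $N\ge10$ and one interface has diameter $O(H)$, we prove
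$\sigma_n\lesssim(1+n^{1/(d-1)}/N)^{-cN}$
for every nonnegative symmetric measurable kernel that is bounded below near the diagonal and uniformly $p$-integrable for some $p>1$. For nested interfaces and radial kernels with a jump or a power law at the horizon, we prove a lower bound of the same form, uniformly in $n$ and small $\delta$. The decay thus changes from the local rate to an algebraic one at $n\approx N^{d-1}$. For nested interfaces, radial kernels and a fixed small horizon, the decay is faster than every power exactly when the kernel is smooth away from the origin, and no kernel attains $\exp(-cn^{1/d})$. We also find the exact algebraic order for the constant kernel between parallel strips. On a periodic cylinder, we express the limit of the rank as $\delta\to0$ through the complex zeros of the symbol.
\end{abstract}

\begin{keyword}
Nonlocal substructuring \sep nonlocal Schur complement \sep numerical rank \sep energy minimizing extension \sep Kolmogorov widths \sep peridynamics.
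\end{keyword}

\end{frontmatter}

\section{Introduction}

Substructuring eliminates the unknowns inside the subdomains and leaves a dense system, the Schur complement, on the interfaces. For second order elliptic equations, a block that couples two well separated pieces of the interface is close to an operator of low rank. Hierarchical matrices, fast direct solvers and multiscale spectral bases rest on this fact. For bounded measurable coefficients in $\REAL^d$, the basic estimate is that rank $O(|\log\varepsilon|^{d+1})$ suffices for accuracy $\varepsilon$ \cite{BH}; see \cite{Beb,CDGS} for Schur complements and \cite{BL} for the associated $n$-widths. The exponent was lowered to $d$ in \cite{Ma}, and the widths have been studied most recently in \cite{HMP}. For the Laplacian, separation of variables gives the exponent $d-1$, the dimension of the interface.

Our subject is the corresponding question for the scalar \emph{nonlocal} problem
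\begin{equation}\label{eq:strong}
-\int_{\REAL^d}C(x,y)\,[u(y)-u(x)]\,dy=b(x)\quad\text{in }\Omega,\qquad u=0\quad\text{outside }\Omega,
\end{equation}
where $d\ge2$ and the kernel vanishes when $|x-y|$ exceeds the horizon $\delta$. Aksoylu and Parks \cite{AP} introduced substructuring for \eqref{eq:strong}. Their interface has thickness $\delta$ and is therefore $d$-dimensional. They defined an energy minimizing extension and a Schur complement on it. For the \emph{canonical} kernel, which is constant on $|x-y|\le\delta$, they bounded the condition number independently of the mesh. Their construction raises a question: \emph{seen from a distance, does a thick interface carry the information of a surface, or that of a volume?}

Later work on nonlocal domain decomposition has produced multi-domain formulations \cite{Cap}, FETI methods \cite{Xu,Klar} and Schwarz methods \cite{SVS}. Low rank approximation of the inverse is known for the fractional Laplacian, whose horizon is infinite \cite{KM}. Two earlier works point to a difficulty when the horizon is finite. Tian and Engquist \cite{TE} observed that truncating the kernel obstructs hierarchical summation of the operator itself. Silling, Zimmermann and Abeyaratne \cite{SZA} found that a load on a peridynamic bar generates decaying oscillations and successively weaker discontinuities far from its support. Both of these effects appear below. We know of no previous rank estimate for the Schur complement or the inverse of \eqref{eq:strong} that is explicit in $\delta$.

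In \S\ref{sec:setting} we fix the class of kernels \eqref{eq:kernel}, which requires no continuity. In \S\ref{sec:interp} we define the scaled singular values $\sigma_n$ of the block coupling two interfaces at distance $H=N\delta$. Our main result is the law
\begin{equation}\label{eq:law}
1+\log\frac1{\sigma_n}\;\asymp\;N\log\Big(1+\frac{n^{1/(d-1)}}{N}\Big),
\end{equation}
with constants independent of $n$ and $\delta$. The upper bound for $\sigma_n$ is proved in \S\ref{sec:upper} for every kernel in the class, when $N\ge10$ and one interface has diameter $O(H)$. The lower bound is proved in \S\ref{sec:lower} for nested interfaces, small $\delta$, and radial kernels with a jump or a power law at the horizon, the canonical kernel among them. In that setting, \emph{a thick interface acts as a surface for its first $N^{d-1}$ modes, after which the decay is only algebraic}.

In \S\ref{sec:fixed} we fix $\delta$ and ask how much a smoother kernel helps. For nested interfaces we characterize the radial kernels with superalgebraic decay, as well as the rates that radial kernels can attain. Even the volume rate $\exp(-cn^{1/d})$ is unattainable. We also compute the exact algebraic order for the canonical kernel, under a visibility condition. In \S\ref{sec:limit} we find the exact limit of the rank on a periodic cylinder, for every radial kernel in the class. Conclusions and open problems are in \S\ref{sec:conclusions}.

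\section{The Variational Setting}\label{sec:setting}

Let $\Omega\subset\REAL^d$ be bounded and measurable. Let $V=L_2(\Omega)$, with functions complex valued and extended by zero. Fix $\lambda\in(0,1]$ and $p\in(1,2]$. We assume throughout that $C$ is measurable, symmetric and nonnegative, and that
\begin{equation}\label{eq:kernel}
\begin{gathered}
C(x,y)=0\ \text{ if }|x-y|>\delta,\qquad C(x,y)\ge\lambda\ \text{ if }|x-y|\le\lambda\delta,\\
\sup_x\ \delta^{-d}\int C(x,y)^p\,dy\le\lambda^{-1}.
\end{gathered}
\end{equation}
This class contains the canonical kernel and the truncated powers $(\delta/|x-y|)^s$ with $0<s<d$. It also contains their products with symmetric measurable factors that are bounded above and away from zero. We normalize the bilinear form as
\[
a(u,v):=\frac1{2\delta^{d+2}}\iint C(x,y)\,[u(y)-u(x)]\,\overline{[v(y)-v(x)]}\,dy\,dx,\qquad\norm u_a^2:=a(u,u).
\]
Its operator on $V$ is $K=\delta^{-2}1_\Omega(m-T)$, where
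\[
Tu(x):=\delta^{-d}\int C(x,y)u(y)\,dy,\qquad m:=T1 .
\]
Until the end of \S\ref{sec:upper}, the constants $c,c_1,\dots$ and those implied by $\lesssim$ and $\asymp$ depend only on $d,p,\lambda$. For instance, $m\asymp1$. An unlabeled norm of a function is the $L_2$ norm.

We write $s_1(A)\ge s_2(A)\ge\cdots$ for the singular values of a compact operator. We use the min-max principle and the inequalities $s_{i+j-1}(A+B)\le s_i(A)+s_j(B)$ and $s_{i+j-1}(AB)\le s_i(A)s_j(B)$ without comment.

We need three elementary estimates. The first two are forms of the nonlocal Poincar\'e and Caccioppoli inequalities.

\begin{lem}\label{lem:poincare}
Let $u\in V$ and $\rho\ge\delta$. Let $u_\rho$ be the piecewise average of $u$ on a grid of cubes of diameter $\rho$ covering $\REAL^d$. Then
\[
\norm{u-u_\rho}\lesssim\rho\,\norm u_a,\qquad\norm u\lesssim(\diam\Omega+\delta)\,\norm u_a .
\]
\end{lem}

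\begin{proof}
The lower bound in \eqref{eq:kernel} and Plancherel's theorem give
\begin{equation}\label{eq:fourier}
\norm u_a^2\gtrsim\int\min\{|\xi|^2,\delta^{-2}\}\,|\hat u(\xi)|^2\,d\xi .
\end{equation}
Hence $\norm{u(\cdot+z)-u}\lesssim(|z|+\delta)\norm u_a$ for all $z\in\REAL^d$. By Jensen's inequality,
$\norm{u-u_\rho}^2\lesssim\rho^{-d}\int_{|z|\le\rho}\norm{u(\cdot+z)-u}^2dz$,
which proves the first claim. For the second, take $|z|=2\diam\Omega$, so that $u$ and its translate have disjoint supports.
\end{proof}

In particular, $\norm\cdot_a$ and $\norm\cdot$ are equivalent on $V$ for each fixed $\delta$.

\begin{lem}\label{lem:cacc}
Let $\theta$ be real, bounded and Lipschitz, and suppose $a(u,\theta^2u)=0$. Let $Z$ contain every $x$ such that $\theta$ is not constant on the ball $B(x,\delta)$. Then
\[
\norm{\theta u}_a\lesssim\mathrm{Lip}(\theta)\,\norm u_{L_2(Z)} .
\]
\end{lem}

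\begin{proof}
With subscripts denoting evaluation, we have
\[
|\theta_yu_y-\theta_xu_x|^2=\re\big[(u_y-u_x)\overline{(\theta_y^2u_y-\theta_x^2u_x)}\big]+(\theta_y-\theta_x)^2\re(u_y\overline{u_x}).
\]
Integrate against $C/(2\delta^{d+2})$. The first term on the right contributes zero. Almost everywhere on $\{C\ne0\}$, the second vanishes unless $x,y\in Z$, and it is at most $\mathrm{Lip}(\theta)^2\delta^2(|u_x|^2+|u_y|^2)$. Now use $m\lesssim1$.
\end{proof}

The proof only requires $u$ to be square integrable within distance $\delta$ of the support of $\theta$. It also applies on a periodic cylinder.

\begin{lem}\label{lem:compact}
For every bounded measurable set $Z$, the operator $1_ZT$ on $L_2(\REAL^d)$ is compact, and
\[
s_n(1_ZT)\lesssim\Big(\frac{|Z|}{n\,\delta^d}\Big)^{1-1/p}.
\]
\end{lem}

\begin{proof}
Split the kernel according to whether $C>M$ or $C\le M$. By Schur's test, the first part has norm $\lesssim M^{1-p}$. The second has squared Hilbert--Schmidt norm $\lesssim M^{2-p}|Z|\delta^{-d}$. This gives compactness, and
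$s_n(1_ZT)\lesssim M^{1-p}+(M^{2-p}|Z|\delta^{-d}/n)^{1/2}$.
Choose $M^p=n\delta^d/|Z|$.
\end{proof}

\section{Interpretations of the Coupling Coefficients}\label{sec:interp}

For a measurable set $A\subset\Omega$, let $\Pi_A$ be the $a$-orthogonal projection onto
\[
\HH_A:=\{u\in V:\ mu=Tu\text{ in }\Omega\setminus A\}=K^{-1}L_2(A).
\]
The complementary projection has range $L_2(\Omega\setminus A)$. Thus $\Pi_Au$ depends only on $u|_A$, and it is the energy minimizing extension of $u|_A$ in the sense of \cite{AP}. The spaces $\HH_A$, and products of these projections, are always taken with the norm $\norm\cdot_a$.

Let $\Gamma_1,\Gamma_2\subset\Omega$ have positive measure, and set
\[
\Gamma:=\Gamma_1\cup\Gamma_2,\qquad H:=\dist(\Gamma_1,\Gamma_2)>0,\qquad N:=H/\delta .
\]
The Schur complement $S$ on $L_2(\Gamma)$ is defined by $(Sq,q)=\norm{\Pi_\Gamma q}_a^2$. It is bounded and positive definite. Its block $S_{12}$ is compact, because the off-diagonal blocks of $K$ are compact by Lemma~\ref{lem:compact}.

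\begin{defn}
The \emph{coupling coefficients} and the \emph{numerical rank} of the pair $\Gamma_1,\Gamma_2$ are
\[
\sigma_n:=s_n\big(S_{11}^{-1/2}S_{12}S_{22}^{-1/2}\big)\in[0,1),\qquad\rank(\varepsilon):=\#\{n:\sigma_n>\varepsilon\}.
\]
\end{defn}

If the interface has a further part $\Gamma_0$, its blocks $S_{11},S_{12},S_{22}$ are those of the problem on $\Omega\setminus\Gamma_0$. Since $\Omega$ is arbitrary, the definition covers every separated block of every Schur complement.

\subsection{Preconditioning}

Replace the scaled block by the first $n$ terms of its singular value decomposition, and use the resulting operator to precondition $S$. The spectrum then consists of $1$ and the numbers $1\pm\sigma_j$ with $j>n$. The condition number is therefore $(1+\sigma_{n+1})/(1-\sigma_{n+1})$. This scaling is familiar from structured incomplete factorization \cite{XX}.

\subsection{Extensions and the inverse operator}

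\begin{prop}\label{prop:proj}
Let $G_{ij}:=1_{\Gamma_i}K^{-1}1_{\Gamma_j}$. Then
\[
\sigma_n=s_n(\Pi_{\Gamma_1}\Pi_{\Gamma_2})=s_n\big(G_{11}^{-1/2}G_{12}G_{22}^{-1/2}\big).
\]
\end{prop}

\begin{proof}
Identify an element of $\HH_\Gamma$ with its values $(q_1,q_2)$ on $\Gamma_1$ and $\Gamma_2$. Minimizing the energy over one component gives
\[
\Pi_{\Gamma_1}(q_1,q_2)=(q_1,-S_{22}^{-1}S_{21}q_1),\qquad\Pi_{\Gamma_2}(q_1,q_2)=(-S_{11}^{-1}S_{12}q_2,q_2).
\]
So $\Pi_{\Gamma_2}\Pi_{\Gamma_1}$ on $\HH_{\Gamma_2}$ is similar to $S_{22}^{-1}S_{21}S_{11}^{-1}S_{12}$, whose nonzero eigenvalues are the nonzero $\sigma_n^2$. For the second equality, note that $f\mapsto K^{-1}G_{ii}^{-1/2}f$ is unitary from $L_2(\Gamma_i)$ onto $\HH_{\Gamma_i}$, and that $a(K^{-1}f_2,K^{-1}f_1)=(G_{12}f_2,f_1)$ for $f_i\in L_2(\Gamma_i)$.
\end{proof}

The same numbers thus govern the compression of $S$ and of $K^{-1}$. Moreover, $\sigma_{n+1}$ is the Kolmogorov $n$-width of the unit ball of $\HH_{\Gamma_2}$ in the seminorm $\norm{\Pi_{\Gamma_1}\cdot}_a$. When $\Gamma_1$ is a patch and $\Gamma_2$ is the exterior of a larger patch, this is a nonlocal version of the width in \cite{BL}.

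\section{An Upper Bound for Measurable Kernels}\label{sec:upper}

The goal of this section is Theorem~\ref{thm:upper}. As in \cite{BH,BL}, we divide the gap between the interfaces into strips, and combine the Caccioppoli and Poincar\'e inequalities on each. Two further steps are needed. Below the scale $\delta$ the energy gives no compactness, so there we use the equation itself. Also, adding the ranks of the strips would lose a factor equal to their number, so we multiply determinants instead. Determinants play a similar role in Li's count of harmonic functions of polynomial growth \cite{Li}.

We write
\[
\varrho(x):=\dist(x,\Gamma_1),\qquad\nu:=H^{-d}\,|\{x\in\REAL^d:\varrho(x)<H\}|,\qquad\gamma:=\min\Big\{\frac1d,\,1-\frac1p\Big\}.
\]
Note that $1\lesssim\nu\lesssim(1+\diam\Gamma_1/H)^d$.

\subsection{The coupling across one strip}

\begin{lem}\label{lem:strip}
Let $r\ge0$ and $\tau\ge10\delta$. Set
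\[
X=\Omega\cap\{\varrho\le r+\delta\},\qquad Y=\Omega\cap\{\varrho\ge r+\tau\},\qquad Z=\{r<\varrho<r+\tau\},
\]
and $\mu=1+|Z|/\tau^d$. Then $s_n(\Pi_X\Pi_Y)\lesssim(\mu/n)^\gamma$ for all $n\ge1$.
\end{lem}

\begin{proof}
Let $Z_i=\{r+i\tau/10\le\varrho\le r+\tau-i\tau/10\}$, and let $R_i:\HH_Y\to L_2(Z_i)$ be the restriction. Let $\theta$ equal $1$ for $\varrho\le r+0.4\tau$, equal $0$ for $\varrho\ge r+0.6\tau$, and be affine in $\varrho$ in between. If $u\in\HH_Y$, then $\theta u=u$ on $X$, and $a(u,\theta^2u)=0$ because $\theta^2u$ vanishes on $Y$. By Lemma~\ref{lem:cacc},
\[
\norm{\Pi_Xu}_a\le\norm{\theta u}_a\lesssim\tau^{-1}\norm{R_3u},
\qquad\text{so}\qquad s_n(\Pi_X\Pi_Y)\lesssim\tau^{-1}s_n(R_3).
\]
The equation $mu=Tu$ holds on $Z_3\cap\Omega$, and $Z_2$ contains the $\delta$-neighborhood of $Z_3$. Hence
\begin{equation}\label{eq:R3}
R_3=m^{-1}1_{Z_3\cap\Omega}\,T\,R_2 .
\end{equation}
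In particular $R_3$ is compact.

Put $\rho=c_1\tau(\mu/n)^{1/d}$, with $c_1$ large. It suffices to prove $s_n(\Pi_X\Pi_Y)\lesssim(\rho/\tau)^{d\gamma}$. This is clear if $\rho>\tau/10$, since $\Pi_X\Pi_Y$ is a contraction.

Otherwise take a grid of cubes of diameter $\max\{\rho,\delta\}\le\tau/10$. The cubes that meet $Z_2$ lie in $Z$. Their number is $\lesssim|Z|/\rho^d\le n/c_1^d$, so it is less than $n/2$ for suitable $c_1$. If $u$ has zero mean on each of them, Lemma~\ref{lem:poincare} gives
\begin{equation}\label{eq:R2}
\norm{R_2u}\lesssim\max\{\rho,\delta\}\,\norm u_a .
\end{equation}
If $\rho\ge\delta$, we conclude that $s_n(R_3)\lesssim\rho\le\tau(\rho/\tau)^{d\gamma}$.

If $\rho<\delta$, we use \eqref{eq:R3} on the subspace of codimension less than $n/2$ where \eqref{eq:R2} holds. By Lemma~\ref{lem:compact},
\[
s_n(R_3)\lesssim\delta\,s_{\lceil n/2\rceil}(1_ZT)\lesssim\delta\,(\rho/\delta)^{d(1-1/p)}\le\delta\,(\rho/\delta)^{d\gamma}\le\tau\,(\rho/\tau)^{d\gamma}.
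\]
The last step uses $d\gamma\le1$ and $\delta\le\tau$.
\end{proof}

\subsection{The numerical rank of $S_{12}$}

\begin{theorem}\label{thm:upper}
Let $d\ge2$, let $C$ satisfy \eqref{eq:kernel}, and let $N\ge10$. For all $n\ge1$ and all integers $1\le k\le N/10$,
\begin{equation}\label{eq:kbound}
\sigma_n\le\big(c_1\,\nu\,k^{d-1}/n\big)^{\gamma k}.
\end{equation}
Consequently,
\begin{equation}\label{eq:upper}
\sigma_n\lesssim\exp\Big(-c\,N\log\Big(1+\frac{(n/\nu)^{1/(d-1)}}N\Big)\Big),
\end{equation}
and $\rank(\varepsilon)\lesssim\nu\,[N(\varepsilon^{-c_2/N}-1)]^{d-1}$ for $0<\varepsilon\le1/2$. All constants are positive and depend only on $d,p,\lambda$.
\end{theorem}

\begin{proof}
Let $\tau=H/k$, $X_j=\Omega\cap\{\varrho\le j\tau+\delta\}$ and $Y_j=\Omega\cap\{\varrho\ge j\tau\}$. Any point of $\Omega\setminus X_j$ is more than $\delta$ away from any point of $\Omega\setminus Y_j$. Hence $I-\Pi_{X_j}$ and $I-\Pi_{Y_j}$ have $a$-orthogonal ranges, and $\Pi_{X_j}$ commutes with $\Pi_{Y_j}$. Since $X_{j-1}\subset X_j$ and $Y_k\subset Y_j$, we have for $1\le j<k$
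\[
\Pi_{X_{j-1}}\Pi_{Y_k}=\Pi_{X_{j-1}}\Pi_{X_j}\Pi_{Y_j}\Pi_{Y_k}=(\Pi_{X_{j-1}}\Pi_{Y_j})(\Pi_{X_j}\Pi_{Y_k}).
\]
Therefore $\Pi_{X_0}\Pi_{Y_k}=B_1\cdots B_k$ with $B_j=\Pi_{X_{j-1}}\Pi_{Y_j}$. As $\Gamma_1\subset X_0$ and $\Gamma_2\subset Y_k$, Proposition~\ref{prop:proj} gives $\sigma_n\le s_n(B_1\cdots B_k)$.

By Lemma~\ref{lem:strip}, $s_i(B_j)\le(c_3\mu_j/i)^\gamma$. The strips are disjoint and lie in $\{\varrho<H\}$, so the arithmetic mean of the $\mu_j$ is at most $1+\nu k^{d-1}\lesssim\nu k^{d-1}$. Horn's inequality \cite{Horn} states that $\prod_{i\le n}s_i(AB)\le\prod_{i\le n}s_i(A)s_i(B)$. Together with $n!\ge(n/e)^n$, it yields
\[
\sigma_n\le\prod_{j=1}^k\Big(\prod_{i=1}^ns_i(B_j)\Big)^{1/n}\le\prod_{j=1}^k\Big(\frac{e\,c_3\,\mu_j}n\Big)^\gamma .
\]
The inequality between arithmetic and geometric means now gives \eqref{eq:kbound}.

With $x=(n/\nu)^{1/(d-1)}$, the bound reads $\sigma_n\le(c_4k/x)^{\gamma(d-1)k}$. Take
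\[
k=\lfloor\min\{x/(ec_4),\,N/10\}\rfloor .
\]
If $k=0$, then $x\lesssim1$, and \eqref{eq:upper} follows from $\sigma_n\le1$. Otherwise $k\asymp\min\{x,N\}$ and $\log(x/(c_4k))\gtrsim\log(2+x/N)$. Since $\min\{x,N\}\log(2+x/N)\gtrsim N\log(1+x/N)$, we obtain \eqref{eq:upper}. Solving \eqref{eq:upper} for $n$ gives the rank bound.
\end{proof}

\begin{rem}
For $\varepsilon\ge e^{-N}$ the theorem gives $\rank(\varepsilon)\lesssim\nu|\log\varepsilon|^{d-1}$, with the exponent of the Laplacian. We claim no novelty for the local limit of this estimate; see \cite{Ma,HMP} for the local theory.
\end{rem}

The estimate is also independent of the mesh for the piecewise constant elements used in \cite{AP}.

\begin{cor}
Let $\Omega,\Gamma_1,\Gamma_2$ be unions of cells of a cubic mesh with cell diameter at most $\lambda\delta/4$, and let $N\ge20$. Then \eqref{eq:upper} and the rank bound hold for the Schur complement of the piecewise constant Galerkin matrix, with constants depending only on $d,p,\lambda$.
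\end{cor}

\begin{proof}
Average $C$ over each pair of cells. By Jensen's inequality, the new kernel satisfies \eqref{eq:kernel} with $(2\delta,\lambda/4)$ in place of $(\delta,\lambda)$. Up to a constant factor, its operator is the direct sum of the Galerkin operator on piecewise constants and a multiplication operator on functions with zero cell means. The second summand does not contribute to $S_{12}$. Apply Theorem~\ref{thm:upper} to the new kernel.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

We now show, in Theorem~\ref{thm:lower}, that both regimes of \eqref{eq:upper} occur. By a \emph{radial kernel} we mean $C(x,y)=J((x-y)/\delta)$, where $J\ge0$ is radial, belongs to $L_p$, vanishes outside the unit ball, is bounded below by a positive constant near the origin, and has integral one. Then $m=1$. The canonical kernel is the normalized characteristic function of the ball.

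By \emph{nested interfaces} we mean
\begin{equation}\label{eq:nested}
\Gamma_i=\{x\notin D_i:\ \dist(x,D_i)<\delta\},\qquad D_1\Subset D_2\Subset\Omega,\qquad\delta\le\delta_0 .
\end{equation}
Here $D_1,D_2,\Omega$ are fixed nonempty bounded open sets, and $\delta_0$ is small depending only on them. Then $N\asymp\delta^{-1}$ and $\nu\asymp1$. After a fixed translation and dilation we may assume that
\[
Q:=(0,1)^d\subset D_1,\qquad\Omega\subset(-L,L)^d\ \text{ with }L\in\mathbb N,\qquad\delta_0\le1/3 .
\]
Constants in this section may depend on $J$ and on the sets, but not on $n$ or $\delta$.

\subsection{Exponential solutions}

Define the symbol
\[
F(z):=1-\int J(x)e^{-izx_1}\,dx,\qquad z\in\mathbb C .
\]
It is even and entire, and $|F(z)|\le2e^{|\im z|}$. It has a double zero at the origin and is positive elsewhere on the real axis. By the Riemann--Lebesgue lemma, $F(z)\to1$ as $z\to\infty$ in any horizontal strip. Since $J$ is radial, $1-\hat J(\xi)=F(\sqrt{\xi\cdot\xi})$ for all $\xi\in\mathbb C^d$, where $\hat J(\xi)=\int J(x)e^{-i\xi\cdot x}dx$.

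Let $\ZZ$ consist of the zeros of $F$ in the upper half-plane, repeated according to multiplicity, together with $z=0$ counted once. Write $x=(x_1,x')$ and let $\eta\in\REAL^{d-1}\setminus\{0\}$. The zeros of $\zeta\mapsto1-\hat J(\zeta,\eta)$ in the upper half-plane, with multiplicity, are
\[
\zeta=\zeta(z,\eta):=\sqrt{z^2-|\eta|^2},\qquad\im\zeta>0,\qquad z\in\ZZ .
\]
A zero of multiplicity $l_0$ gives $l_0$ solutions of $u=Tu$ on $\REAL^d$, namely
\begin{equation}\label{eq:modes}
x_1^l\,e^{i(\zeta x_1+\eta\cdot x')/\delta},\qquad0\le l<l_0 .
\end{equation}
For $t>0$, the condition $\im\zeta<t$ is equivalent to $\re(\zeta^2)>(\im(\zeta^2))^2/(4t^2)-t^2$. Substituting $\zeta^2=z^2-|\eta|^2$, we find
\begin{equation}\label{eq:rz}
\im\zeta<t\iff|\eta|<r_z(t):=\Big[\big(t^2-(\im z)^2\big)_+\Big(1+\frac{(\re z)^2}{t^2}\Big)\Big]^{1/2}.
\end{equation}
In particular,
\begin{equation}\label{eq:rzlow}
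r_0(t)=t,\qquad r_z(t)\ge|z|/2\quad\text{if }t\ge2\im z .
\end{equation}
The number of solutions \eqref{eq:modes} that have period one in $x'$ and satisfy $\im\zeta<t$ is
\[
M(t):=\sum_{z\in\ZZ}\#\{\eta\in2\pi\delta\,\mathbb Z^{d-1}:\ 0<|\eta|<r_z(t)\}.
\]
Each term with $r_z(t)\ge7\delta$ is $\gtrsim(r_z(t)/\delta)^{d-1}$.

The next proposition turns this count into a bound for $\sigma_n$. The solutions may be almost linearly dependent, and a determinant argument avoids the need to estimate their angles.

\begin{prop}\label{prop:count}
For a radial kernel and nested interfaces, $M(t)\ge2n$ implies $\sigma_n\gtrsim e^{-2Lt/\delta}$.
\end{prop}

\begin{proof}
Let $W_0$ be spanned by $2n$ of the solutions counted by $M(t)$, choosing the lowest powers $l$ first for each $(\zeta,\eta)$. Let $\TOR=\REAL/\mathbb Z$, and let $\norm\cdot_{(s)}$ be the norm of $L_2((s,\infty)\times\TOR^{d-1})$.

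The shift $Pu=u(\cdot+Le_1)$ maps $W_0$ to itself and is a contraction for $\norm\cdot_{(-L)}$. Its eigenvalues are $e^{i\zeta L/\delta}$. Thus
\[
s_n(P)^n\ge\prod_{i=1}^{2n}s_i(P)=|\det P|\ge e^{-2nLt/\delta}.
\]
Hence there is an $n$-dimensional subspace $W\subset W_0$ on which
\[
\norm u_{(0)}=\norm{Pu}_{(-L)}\ge e^{-2Lt/\delta}\norm u_{(-L)}\gtrsim e^{-2Lt/\delta}\norm u_{L_2(\Omega)} .
\]

Next, let $\theta(x_1)$ rise linearly from $0$ to $1$ on $[1/3,2/3]$ and be constant on either side. On the cylinder $\REAL\times\TOR^{d-1}$, the function $\theta u$ has zero mean on every cross-section. The cylinder versions of \eqref{eq:fourier} and Lemma~\ref{lem:cacc} give $\norm{\theta u}\lesssim\norm{\theta u}_a\lesssim\norm u_{L_2(Q)}$. Thus $\norm u_{(0)}\lesssim\norm u_{L_2(Q)}$, and
\begin{equation}\label{eq:ratio}
\norm u_{L_2(D_1)}\gtrsim e^{-2Lt/\delta}\norm u_{L_2(\Omega)},\qquad u\in W .
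\end{equation}

Finally, fix a Lipschitz function $\phi$ that equals one within distance $\delta_0$ of $D_2$ and vanishes within distance $\delta_0$ of $\REAL^d\setminus\Omega$. For $u\in W$ put $v=\Pi_{\Gamma_2}(\phi u)$. By Lemma~\ref{lem:cacc},
\[
\norm v_a\le\norm{\phi u}_a\lesssim\norm u_{L_2(\Omega)} .
\]
Both $v$ and $u$ solve the homogeneous equation in $D_2$, and they agree on $\Gamma_2$. By coercivity they agree on $D_2$. The same reasoning gives $\Pi_{\Gamma_1}v=u$ on $D_1$, so $\norm{\Pi_{\Gamma_1}v}_a\gtrsim\norm u_{L_2(D_1)}$ by Lemma~\ref{lem:poincare}.

In view of \eqref{eq:ratio}, the functions $v$ form an $n$-dimensional subspace of $\HH_{\Gamma_2}$ on which $\norm{\Pi_{\Gamma_1}v}_a\gtrsim e^{-2Lt/\delta}\norm v_a$. Now apply Proposition~\ref{prop:proj}.
\end{proof}

\subsection{Zeros of the symbol}

\begin{lem}\label{lem:zerofree}
Let $A>0$. For all sufficiently large $R$, the following holds. If $F$ has no zero in $|z-R|<2A\log R$, then $|F(z)|\le R^{1/2}$ for $|z-R|\le A\log R$.
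\end{lem}

\begin{proof}
Suppose this fails along a sequence $R\to\infty$. On $|w|<2A$ define
\[
f_R(w)=\frac{\log F(R+w\log R)}{\log R},
\]
using the branch that is real on the real axis. For large $R$ we have $\re f_R\le2A+1$. Also $f_R(w)\to0$ for real $w$. By the Borel--Carath\'eodory inequality the family is locally bounded. Vitali's theorem gives $f_R\to0$ uniformly on $|w|\le A$, a contradiction.
\end{proof}

We say that $J$ has \emph{finite order at the horizon} if, for some $\beta\ge0$ and $\epsilon\in(0,1)$,
\begin{equation}\label{eq:edge}
J(x)=(1-|x|)^\beta g(|x|)\quad\text{for }1-\epsilon<|x|<1,
\end{equation}
where $g\in C^\infty[1-\epsilon,1]$ and $g(1)>0$. This includes the canonical and conical kernels, truncated Gaussians, and truncated integrable powers.

\begin{lem}\label{lem:edge}
Under \eqref{eq:edge}, there is an $A>0$ such that $F$ has a zero in $|z-R|<2A\log R$ for every sufficiently large $R$.
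\end{lem}

\begin{proof}
Let $J_0(s)=\int J(s,x')\,dx'$ and $\mu=\beta+(d+1)/2$. The substitution $x'=\sqrt{1-s^2}\,y'$ shows that $J_0(1-s)=s^{\mu-1}g_1(s)$ for $0<s<\epsilon$, with $g_1$ smooth on $[0,\epsilon)$ and $g_1(0)>0$. Let $g_2\in C_c^\infty[0,\epsilon)$ agree with $g_1$ on $[0,\epsilon/2]$. As $z\to\infty$ with $\im z\ge0$,
\[
\Big|\int_0^\infty s^{\mu-1}g_2(s)e^{izs}\,ds\Big|\asymp|z|^{-\mu}.
\]
To see this, write $g_2$ as $e^{-s}$ times a polynomial, plus a remainder that vanishes to high order at $0$. The transform of $s^{\mu-1+j}e^{-s}$ is a positive multiple of $(1-iz)^{-\mu-j}$, and the remainder is handled by integration by parts.

Now take $z=R+iA\log R$ in
\[
1-F(z)=e^{-iz}\int_0^2J_0(1-s)e^{izs}\,ds .
\]
Replacing $J_0(1-s)$ by $s^{\mu-1}g_2(s)$ changes the integral by $O(R^{-A\epsilon/2})$. For $A=2(\mu+1)/\epsilon$ we obtain $|F(z)|\gtrsim R^{A-\mu}\ge R$ when $R$ is large. The claim follows from Lemma~\ref{lem:zerofree}.
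\end{proof}

\subsection{Sharpness of the upper bound}

\begin{theorem}\label{thm:lower}
Let $d\ge2$, and consider a radial kernel and nested interfaces \eqref{eq:nested}. Then $\sigma_n\gtrsim\exp(-c\,n^{1/(d-1)})$ for all $n$, and \eqref{eq:law} holds for $n\le N^{d-1}$. If $J$ has finite order at the horizon, then \eqref{eq:law} holds for all $n\ge1$. The constants are independent of $n$ and of $\delta\le\delta_0$.
\end{theorem}

\begin{proof}
Put $x=\delta\,n^{1/(d-1)}$. The term $z=0$ alone gives $M(c_1x)\ge2n$ for large $c_1$. Proposition~\ref{prop:count} then proves the first bound. When $x\lesssim1$, this bound matches Theorem~\ref{thm:upper}.

Now assume \eqref{eq:edge} and $x\ge1$. Let $R=c_2x$ with $c_2$ large. The zeros of $F$ are symmetric about the real axis, so Lemma~\ref{lem:edge} provides $z\in\ZZ$ with $|z|\ge R/2$ and $\im z\le2A\log R$. By \eqref{eq:rzlow},
\[
M(4A\log R)\gtrsim(R/\delta)^{d-1}=c_2^{d-1}n .
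\]
For large $c_2$ this gives $M(4A\log R)\ge2n$. Hence $\log(1/\sigma_n)\lesssim\delta^{-1}\log(1+x)$, which again matches Theorem~\ref{thm:upper}.
\end{proof}

\section{The Role of the Kernel at a Fixed Horizon}\label{sec:fixed}

The algebraic regime suggests smoothing the kernel at the horizon. Theorem~\ref{thm:smooth} describes what this can achieve. In this section $\delta$ is fixed, and constants may depend on it.

Write $T_\Omega=1_\Omega T1_\Omega$. We use two observations. First, $\norm{\Pi_{\Gamma_1}u}_a\lesssim\norm u_{L_2(\Gamma_1)}$. Thus, for a compact operator $B$ on $L_2(\Omega)$,
\begin{equation}\label{eq:factor}
u=Bu\ \text{ on }\Gamma_1\ \text{ for all }u\in\HH_{\Gamma_2}\quad\Longrightarrow\quad\sigma_n\lesssim s_n(B).
\end{equation}
Second, $T_\Omega$ is a compression of a convolution on a large torus, whose eigenvalues are the values of $\hat J$ on a lattice. Hence there is a $c_0=c_0(\Omega,\delta)$, independent of $J$, such that
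\begin{equation}\label{eq:torus}
s_n(T_\Omega)\le\sup_{|\xi|\ge R}|\hat J(\xi)|\qquad\text{for }R\ge1,\ n\ge c_0R^d .
\end{equation}

\subsection{Attainable rates of decay}

Part (a) below is related to the description of hypoelliptic convolution equations by the zeros of their symbols, due to Ehrenpreis and H\"ormander \cite[\S16.6]{Hor}. The construction in part (b) is the classical infinite convolution of Ingham \cite{Ing}.

\begin{theorem}\label{thm:smooth}
Let $d\ge2$, and consider nested interfaces \eqref{eq:nested} with $\delta\le\delta_0$ fixed.
\begin{enumerate}
\item[(a)] For a radial kernel, $\sigma_n=O(n^{-l})$ for every $l$ if and only if $J$ agrees almost everywhere with a function in $C^\infty(\REAL^d\setminus\{0\})$.
\item[(b)] Let $1\ge\varepsilon_1\ge\varepsilon_2\ge\cdots>0$. There is a radial kernel with $\sigma_n=O(\varepsilon_n)$ if and only if
\begin{equation}\label{eq:barrier}
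\sum_{n\ge1}n^{-1-1/d}\log(1/\varepsilon_n)<\infty .
\end{equation}
\end{enumerate}
In particular, no radial kernel has $\sigma_n=O(\exp(-cn^{1/d}))$ with $c>0$.
\end{theorem}

\begin{proof}
\emph{(a), sufficiency.} Fix $l$. With a smooth cutoff, write $T=T'+T''$, where the kernel of $T'$ is supported in $|x-y|<H/l$ and the kernel of $T''$ is smooth. An element $u\in\HH_{\Gamma_2}$ satisfies $u=T'_\Omega u+T''_\Omega u$ at distance less than $H$ from $\Gamma_1$. Iterating this identity gives
\[
u=(T'_\Omega)^lu+\sum_{j<l}(T'_\Omega)^jT''_\Omega u\qquad\text{on }\Gamma_1 .
\]
The proof of Lemma~\ref{lem:compact} applies to $T'$, so $s_n((T'_\Omega)^l)=O(n^{-l(1-1/p)})$. By \eqref{eq:torus}, the singular values of $T''_\Omega$ decay faster than any power. Since $l$ is arbitrary, \eqref{eq:factor} gives the claim.

\emph{(a), necessity.} Let $z\in\ZZ$ be large. By \eqref{eq:rzlow}, Proposition~\ref{prop:count} applies with $t=2\im z$ and some $n\asymp|z|^{d-1}$. Thus $e^{-4L\im z/\delta}=O(|z|^{-l})$ for every $l$. In other words, $\im z/\log|z|\to\infty$ along $\ZZ$.

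For each $A$, the discs of Lemma~\ref{lem:zerofree} are therefore free of zeros when $R$ is large. Since $F$ is even, it follows that for each $A$
\[
|F(z)|\le c_A(1+|z|)\qquad\text{when }|\im z|\le A\log(1+|z|).
\]
Let $\xi\in\mathbb C^d$ be large, with $|\im\xi|\le A\log(1+|\xi|)$. Then $z=\sqrt{\xi\cdot\xi}$ satisfies $|\im z|\le|\im\xi|$ and $|\xi|/2\le|z|\le|\xi|$. Hence, for each $A$,
\[
|\hat J(\xi)|\le c_A'(1+|\xi|)\qquad\text{when }|\im\xi|\le A\log(1+|\xi|).
\]
If the transform of a compactly supported distribution has a polynomial bound of one fixed degree in all these regions, then its singular support lies in $\{0\}$ \cite[Theorem 7.3.8]{Hor}.

\emph{(b), necessity.} The function $F$ is even, nonconstant, of exponential type and bounded on the real axis, so its type $\tau$ is positive. By the Cartwright--Levinson theorem \cite[Lecture 17]{Levin}, such a function has $(2\tau/\pi+o(1))R$ zeros in $|z|\le R$, and its nonzero zeros satisfy $\sum|\im z|/|z|^2<\infty$.

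Let $\ZZ_j=\{z\in\ZZ:2^j\le|z|<2^{j+1}\}$ and $b_j=\sum_{z\in\ZZ_j}\im z/|z|^2$. Then $\sum b_j<\infty$, and $\#\ZZ_j\gtrsim2^j$ for large $j$. The mean of $\im z$ over $\ZZ_j$ is $\lesssim2^jb_j$. So at least half of these zeros have $\im z\le c_12^jb_j$. By \eqref{eq:rzlow},
\[
M(2c_12^jb_j)\gtrsim2^j\,2^{j(d-1)} .
\]
Proposition~\ref{prop:count} gives $\log(1/\sigma_n)\lesssim1+2^jb_j$ for $n\le c_22^{jd}$ and large $j$. Summing over dyadic blocks, we obtain
\[
\sum_nn^{-1-1/d}\log(1/\sigma_n)\lesssim1+\sum_j2^{-j}(1+2^jb_j)<\infty .
\]
Thus $\sigma_n=O(\varepsilon_n)$ implies \eqref{eq:barrier}.

\emph{(b), sufficiency.} Let $n_j=\lceil c_02^{jd}\rceil$ and $l_j=1+\lceil\log(1/\varepsilon_{n_{j+1}})\rceil$. Condition \eqref{eq:barrier} and monotonicity give $\sum l_j2^{-j}<\infty$. Choose $c_3$ so that the transform of the uniform probability density on the unit ball has modulus at most $1/e$ for $|\xi|\ge c_3$.

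Let $J$ be the infinite convolution that contains, for each $j\ge j_0$, exactly $l_j$ copies of the uniform density on the ball of radius $c_32^{-j}$. For large $j_0$ the radii sum to at most one. The density $J$ is bounded, radial and nonincreasing in $|x|$, so it defines a radial kernel. Moreover $|\hat J(\xi)|\le e^{-l_j}$ for $|\xi|\ge2^j$ and $j\ge j_0$. By \eqref{eq:factor} with $B=T_\Omega$ and by \eqref{eq:torus}, we have $\sigma_n\lesssim e^{-l_j}\le\varepsilon_n$ for $n_j\le n<n_{j+1}$.
\end{proof}

\subsection{The canonical kernel}

For the canonical kernel, the exact order is set by the number of horizons needed to cross the gap. The interfaces need not be nested.

\begin{theorem}\label{thm:canonical}
Let $d\ge2$, let $\Omega$ be bounded and open, and let $C$ be the canonical kernel. Put $k=\lfloor H/\delta\rfloor+1$. Suppose that a segment of length $k\delta$ contained in $\Omega$ joins an interior point $x_0$ of $\Gamma_1$ to an interior point $y_0$ of $\Gamma_2$. Then, with constants depending on $\delta$ and the sets,
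\[
\sigma_n\asymp n^{-k(d+1)/(2d)} .
\]
\end{theorem}

\begin{proof}
Let $\alpha=(d+1)/2$. The asymptotics of Bessel functions give
\begin{equation}\label{eq:bessel}
\hat J(\delta\xi)=c\,|\xi|^{-\alpha}\big(\cos(\delta|\xi|-\pi\alpha/2)+O(|\xi|^{-1})\big),\qquad c>0 .
\end{equation}
By \eqref{eq:torus}, $s_n(T_\Omega^j)=O(n^{-j\alpha/d})$ for each $j$. Also $1_{\Gamma_1}T_\Omega^j1_{\Gamma_2}=0$ for $j<k$. Hence
\[
\delta^{-2}G_{12}=1_{\Gamma_1}T_\Omega^k1_{\Gamma_2}+1_{\Gamma_1}T_\Omega^{k+1}(I-T_\Omega)^{-1}1_{\Gamma_2}.
\]
By Proposition~\ref{prop:proj}, $\sigma_n\asymp s_n(G_{12})$, and the upper bound follows. The singular values of the second term are $O(n^{-(k+1)\alpha/d})$. It remains to bound those of the first term from below.

Take smooth cutoffs $0\le\phi,\psi\le1$, supported in small balls about $x_0$ and $y_0$ and equal to one at the centers. A chain of $k$ steps of length at most $\delta$ between these balls stays close to the segment, and hence inside $\Omega$. So $\phi T_\Omega^k\psi=\phi T^k\psi=:B$, and it suffices to show that $s_n(B)\gtrsim n^{-k\alpha/d}$.

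Let $\omega=\xi/|\xi|$ and $\vartheta=\delta|\xi|-\pi\alpha/2$. Use \eqref{eq:bessel}, the rapid decay of $\hat\psi$, and the expansion $|\xi+\xi'|=|\xi|+\omega\cdot\xi'+O(|\xi'|^2/|\xi|)$. Uniformly in $x$ and $\omega$, these give
\[
T^k(\psi e^{i\xi\cdot x})=\Big(\frac c2\Big)^k\frac{e^{i\xi\cdot x}}{|\xi|^{k\alpha}}\Big[\sum_{j=0}^k\binom kje^{i(2j-k)\vartheta}\,\psi\big(x+(2j-k)\delta\omega\big)+O(|\xi|^{-1})\Big].
\]
For $\omega$ near $(y_0-x_0)/(k\delta)$, only the term $j=k$ survives multiplication by $\phi$. Thus $\norm{Be^{i\xi\cdot x}}\gtrsim|\xi|^{-k\alpha}$ for large $\xi$ in an open cone.

Regard $B$ as acting on a large torus, and restrict it to the span of the exponentials with $R\le|\xi|\le2R$. This space has dimension $\asymp R^d$. The squared Hilbert--Schmidt norm of the restriction is $\gtrsim R^{d-2k\alpha}$. Its operator norm is $\lesssim R^{-k\alpha}$, because $B$ maps the Sobolev space of order $-k\alpha$ boundedly into $L_2$. Therefore a fixed fraction of its singular values are $\gtrsim R^{-k\alpha}$, as required.
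\end{proof}

\begin{rem}
The hypothesis holds for two parallel strips of width $\delta$ across the unit cube, the type of interface used in the experiments of \cite{AP}. In the square, with $2\delta\le H<3\delta$, we get $\sigma_n\asymp n^{-9/4}$.
\end{rem}

\section{The Limit of the Numerical Rank}\label{sec:limit}

The law \eqref{eq:law} leaves the constants in the exponent undetermined. For parallel interfaces on a cylinder we can compute the rank to leading order, and so locate the accuracy at which nonlocality first becomes visible. Let
\begin{equation}\label{eq:cyl}
\Omega=\REAL\times\TOR^{d-1},\qquad\Gamma_1=(-\delta,0)\times\TOR^{d-1},\qquad\Gamma_2=(H,H+\delta)\times\TOR^{d-1}.
\end{equation}
We restrict all spaces to functions with zero mean on almost every cross-section. Then $a$ is coercive, and \S\ref{sec:interp} applies unchanged. Let $w_{d-1}$ be the volume of the unit ball in $\REAL^{d-1}$.

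\begin{theorem}\label{thm:limit}
Let $d\ge2$, and consider a radial kernel in the setting \eqref{eq:cyl}, with $H$ fixed. For every $t>0$,
\begin{equation}\label{eq:limit}
\lim_{\delta\to0}\delta^{d-1}\rank\big(e^{-tH/\delta}\big)=\frac{w_{d-1}}{(2\pi)^{d-1}}\sum_{z\in\ZZ}r_z(t)^{d-1},
\end{equation}
where $r_z(t)$ is given by \eqref{eq:rz}. The sum has finitely many nonzero terms.
\end{theorem}

\begin{proof}
The sum is finite because $F$ has finitely many zeros in each horizontal strip.

\emph{Separation of variables.} The problem splits into the subspaces of functions $f(x_1/\delta)e^{i\eta\cdot x'/\delta}$ with $\eta\in2\pi\delta\,\mathbb Z^{d-1}\setminus\{0\}$. Up to a constant factor, the energy of such a function is
\[
a_\eta(f,f)=(f-J_\eta*f,f)_{L_2(\REAL)},\qquad J_\eta(s):=\int J(s,x')e^{-i\eta\cdot x'}dx' .
\]
This form is defined for all $\eta\ne0$ and does not depend on $\delta$. It satisfies $\min\{1,|\eta|^2\}\norm f^2\lesssim a_\eta(f,f)\le2\norm f^2$.

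For $q\in L_2(-1,0)$, let $E_\eta q$ be its energy minimizing extension to $\REAL$. Put
\[
\norm q_\eta^2=a_\eta(E_\eta q,E_\eta q),\qquad P_\eta(s)q=(E_\eta q)(\cdot+s)\big|_{(-1,0)},\quad s\ge0 .
\]
On $(0,\infty)$, the function $E_\eta q$ is the unique $L_2$ solution of $f=J_\eta*f$ with data $q$. Hence $P_\eta$ is a semigroup. By energy minimization it is contractive for $\norm\cdot_\eta$. By Proposition~\ref{prop:proj}, the coupling coefficients in the subspace $\eta$ are the singular values of $P_\eta(N+1)$ in this norm. Let $g_N(\eta)$ be the number of them that exceed $e^{-tN}$.

\emph{The spectrum of $P_\eta(1)$.} This operator is compact, because $E_\eta q=J_\eta*E_\eta q$ on $(0,1)$. It depends continuously on $\eta\ne0$ in operator norm, because $J_\eta$ does so in $L_1$.

A generalized eigenspace for a nonzero eigenvalue is finite dimensional and invariant under the semigroup. The corresponding functions $E_\eta q$ on $(-1,\infty)$ form a finite dimensional space that is invariant under shifts. They are therefore exponential polynomials. Since they decay and solve the equation, they are combinations of the profiles in \eqref{eq:modes}. Conversely, these profiles restrict to linearly independent generalized eigenvectors. Thus the nonzero eigenvalues, with multiplicity, are $e^{i\zeta(z,\eta)}$ for $z\in\ZZ$. There are infinitely many, by the count of zeros in the proof of Theorem~\ref{thm:smooth}(b). Order them as $|\lambda_1(\eta)|\ge|\lambda_2(\eta)|\ge\cdots>0$.

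\emph{Pointwise convergence.} Let $\eta_N\to\eta\ne0$ as $N\to\infty$. We claim that
\begin{equation}\label{eq:yam}
s_j\big(P_{\eta_N}(N+1)\big)^{1/N}\to|\lambda_j(\eta)|\qquad\text{for each }j .
\end{equation}
This is a locally uniform version of Yamamoto's theorem \cite{Yam}. By contractivity, the singular values are nonincreasing in $N$, so it suffices to treat integer $N$. We may also use the $L_2$ norm, which is uniformly equivalent to $\norm\cdot_{\eta_N}$.

Let $A_N$ and $A$ be the $j$-th exterior powers of $P_{\eta_N}(1)$ and $P_\eta(1)$. The product of the first $j$ singular values is $\norm{A_N^{N+1}}$. Its $(N+1)$-th root is at least the spectral radius of $A_N$, which tends to that of the compact operator $A$. By submultiplicativity, the upper limit of this root is at most $\norm{A^l}^{1/l}$ for every $l$. So the root converges to the spectral radius $|\lambda_1(\eta)\cdots\lambda_j(\eta)|$. Taking quotients in $j$ proves \eqref{eq:yam}.

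By \eqref{eq:rz}, it follows that for $\eta$ outside finitely many spheres
\begin{equation}\label{eq:pointwise}
g_N(\eta_N)\to\#\{z\in\ZZ:\ |\eta|<r_z(t)\}.
\end{equation}

\emph{Domination.} As $|\eta|\to\infty$ we have $\norm{J_\eta}_{L_1}\to0$, by the Riemann--Lebesgue lemma and dominated convergence. Hence $\norm{P_\eta(1)}\to0$, and $g_N$ vanishes outside a ball that does not depend on $N$.

To bound $g_N$ inside this ball, apply the argument of \S\ref{sec:upper} within the subspace $\eta$. All cutoffs depend on $x_1$ only, so they preserve the subspace, and Lemma~\ref{lem:cacc} applies. By \eqref{eq:fourier}, the first estimate of Lemma~\ref{lem:poincare} holds for the profile, with intervals in place of cubes. Lemma~\ref{lem:compact} holds in one dimension, because $|J_\eta|\le J_0\in L_p$. None of the constants depends on $\eta$. We thus obtain \eqref{eq:kbound} in dimension one:
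\[
s_j(P_\eta(N+1))\le(c/j)^{\gamma\lfloor N/10\rfloor}.
\]
So $g_N(\eta)$ is bounded uniformly in $\eta\ne0$ and $N\ge10$.

Finally, $(2\pi\delta)^{d-1}\rank(e^{-tN})$ is the integral of the step function that takes the value of $g_N$ at the nearest lattice point, with $g_N(0):=0$. Dominated convergence and \eqref{eq:pointwise} give \eqref{eq:limit}.
\end{proof}

\begin{rem}
For the Laplacian on the cylinder, the coupling coefficients are $e^{-2\pi|l|H}$ with $l\in\mathbb Z^{d-1}\setminus\{0\}$. They produce exactly the term $z=0$ of \eqref{eq:limit}. Let $t_*>0$ be the smallest imaginary part of a zero of $F$ in the upper half-plane. For $t\le t_*$, the nonlocal and local ranks agree to leading order. For every $t>t_*$ the nonlocal rank is strictly larger, and each further zero adds a new family of modes.
\end{rem}

\section{Conclusions and Future Work}\label{sec:conclusions}

\begin{table}[ht]
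\centering
\footnotesize
\begin{tabular}{lll}
\textbf{Kernel}&\textbf{Range}&\textbf{Size of $1+\log(1/\sigma_n)$}\\[0.5ex]\hline\hline\\[-1ex]
any radial kernel&$n\le N^{d-1}$&$\asymp n^{1/(d-1)}$\\[0.5ex]
finite order at the horizon&$n\ge2N^{d-1}$&$\asymp N\log(n/N^{d-1})$\\[0.5ex]
smooth away from the origin&$\delta$ fixed, $n\to\infty$&exceeds every multiple of $\log n$\\[0.5ex]
any radial kernel&$\delta$ fixed, $n\to\infty$&$o(n^{1/d})$\\[0.5ex]\hline
\end{tabular}
\caption{Decay of the coupling coefficients for nested interfaces and radial kernels, with $d\ge2$ and $N=H/\delta$.}\label{table:summary}
\end{table}

We have bounded the numerical rank of separated blocks of the nonlocal Schur complement for all kernels satisfying \eqref{eq:kernel}, with explicit dependence on the horizon. For nested interfaces and radial kernels of finite order at the horizon, the bound is sharp up to the constants in \eqref{eq:law}. Table~\ref{table:summary} collects the rates. For such kernels, a thick interface behaves like a surface down to accuracies $e^{-cN}$, and the rank is of order $|\log\varepsilon|^{d-1}$. Beyond that point the rank grows like a power of $1/\varepsilon$ whose exponent is of order $\delta/H$. A smooth kernel removes the power law, but it cannot restore even the growth $|\log\varepsilon|^d$ that the dimension of the interface would suggest.

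Several questions remain. Our lower bounds concern the continuous operator with a homogeneous kernel. We have not determined how fine a mesh must be to exhibit them, and we report no numerical experiments. Extending the upper bound to continuous finite elements calls for a discrete form of Lemma~\ref{lem:cacc}. The vector valued equations of peridynamics are not treated here. Finally, the cost of a complete hierarchical factorization also depends on the blocks at distance comparable to $\delta$. Theorem~\ref{thm:canonical} indicates that these are the hardest to compress.

\end{document}
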